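\documentclass[11pt]{article}

\usepackage{amsmath, amsfonts, amssymb}
\usepackage{mathrsfs}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}[mythm]{Lemma}
\newtheorem{myrem}[mythm]{Remark}
\newtheorem{myexam}[mythm]{Example}

\def\R{\mathbb R}
\def\F{\mathscr F}
\def\E{\mathbb E}
\def\p{\mathbb P}
\def\e{\text{\rm{e}}}
\def\d{\text{\rm{d}}}
\def\La{\Lambda}
\def\veps{\varepsilon}
\def\S{\mathcal S}
\def\cB{\mathcal B}
\def\cN{\mathcal N}
\def\cQ{\mathcal Q}
\def\sgn{\mathrm{sgn}\,}
\def\bl{\mathtt o}

\newenvironment{proof}{{\noindent\it Proof.}\ }{\hfill $\square$\par\medskip}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Ergodicity of hybrid systems with piecewise constant type switching is undecidable in dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

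\begin{abstract}
We consider stochastic hybrid systems in $\R^4$ whose switching rates are constant on the cells cut out by finitely many rational hyperplanes. The coefficients are fixed: a standard Brownian motion plus one of five constant drifts. From a program for a binary sequence we compute rates between $0.1$ and $0.3$ for which the system is ergodic, transient or null recurrent according as the sequence is eventually $0$, eventually $1$ or divergent. Hence ergodicity and transience are undecidable in this class, and both are $\Sigma^0_2$-complete. For a fixed linear system in $\R^5$ with ten regimes and rates constant on polyhedral cones, stability in probability is undecidable. In our construction the process uses the noise to measure its own distance from the origin.
\end{abstract}

\section{Introduction}

A stochastic hybrid system couples a diffusion $(X_t)$ in $\R^d$ with a jump process $(\La_t)$ on a finite set of regimes. The regime selects the coefficients of the diffusion, and in the state-dependent case the position selects the jump rates; see the monograph \cite{YZ}. For constant rates, ergodicity and stability can often be read off from an average over the invariant measure of $(\La_t)$. For state-dependent rates, coupling and Lyapunov functions give sufficient conditions \cite{CH,Sh}, and one would like to have sharp criteria.

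Shao, Wang and Wu \cite{SWW} proposed to approach this problem through piecewise constant rates, which can approximate continuous rates and are described by finitely many numbers. When the thresholds are concentric spheres, or points of the line, they obtained explicit criteria for ergodicity, transience and stability in terms of the outermost or innermost $Q$-matrices. They also noted \cite[Remark 4.5]{SWW} that their one-dimensional stability criterion, in which two $Q$-matrices meet at the equilibrium, is hard to extend to higher dimensions. This raises the question whether the long time behavior can be computed from the finite description when the thresholds are hyperplanes. We show that it cannot, even for constant coefficients and nondegenerate noise.

Precisely, let $\S=\{1,\ldots,5\}$, let $b_1,\ldots,b_4$ be the standard basis of $\R^4$, and let $b_5=-(b_1+\cdots+b_4)$. We consider
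\begin{equation}\label{a-1}
\d X_t=b_{\La_t}\d t+\d B_t,
\end{equation}
where $(B_t)$ is a standard Brownian motion in $\R^4$ and $(\La_t)$ jumps from $i$ to $j$ at rate $q_{ij}(X_t)$. The generator is
\begin{equation}\label{a-2}
\mathscr Af(x,i)=\langle b_i,\nabla f(x,i)\rangle+\frac12\Delta f(x,i)+\sum_{j\neq i}q_{ij}(x)\big(f(x,j)-f(x,i)\big).
\end{equation}
We say that $Q(x)=(q_{ij}(x))$ is of \emph{polyhedral type} if it has rational entries and depends only on the signs at $x$ of finitely many affine functions with rational coefficients. Such a $Q$ is given by a finite table. Let $\cQ$ be the class of those $Q$ whose off-diagonal entries are all positive.

The system is \emph{transient} if $|X_t|\to\infty$ a.s., and \emph{recurrent} if $X_t$ a.s.\ visits the unit ball at arbitrarily large times. It is \emph{ergodic} if the law of $(X_t,\La_t)$ converges in total variation to an invariant probability measure. Each property is required for every initial value. A recurrent system that is not ergodic is \emph{null recurrent}. Our results are the following.
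\begin{enumerate}
\item From a program computing a sequence $(s_n)$ in $\{0,1\}$ one can compute a $Q\in\cQ$ for which \eqref{a-1} is ergodic if $s_n\to0$, transient if $s_n\to1$, and null recurrent otherwise (Theorem \ref{thm-1}).
\item In the class $\cQ$, ergodicity and transience are $\Sigma^0_2$-complete and null recurrence is $\Pi^0_2$-complete (Theorem \ref{thm-2}). So these properties are undecidable even with an oracle for the halting problem. Moreover, no system of finite, mechanically checkable certificates identifies exactly the ergodic systems, or exactly the transient ones.
\item For a fixed linear system in $\R^5$ with ten regimes, and irreducible rates that are constant on rational polyhedral cones, stability in probability is undecidable. The Lyapunov exponent cannot be computed to within $1/4$ (Theorem \ref{thm-3}).
\end{enumerate}
The number of hyperplanes is not bounded in these results, and the construction uses the exact values of the rates. We do not claim that our ergodic examples are exponentially ergodic, and we do not settle dimensions two and three.

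Many deterministic problems of this kind are known to be undecidable. Turing machines can be simulated by piecewise affine maps of the plane \cite{Mo,BBKPT} and by piecewise constant vector fields in $\R^3$ \cite{AMP}, and we use both ideas. Stability is undecidable for rectangular hybrid automata in dimension five \cite{PV}, and for linear systems under arbitrary switching in high dimension \cite{SL}. In probability, the closest work is that of Gamarnik \cite{Ga}, who proved that positive recurrence of constrained homogeneous random walks is undecidable. His walks have deterministic transitions, and their dimension grows with the machine. Gamarnik and Katz \cite{GK} treated fluid paths of reflected Brownian motion, and identified the control of noisy trajectories as the obstacle to treating the diffusion itself. See also \cite{BK} for Hawkes processes, and \cite{KK} for the arithmetical complexity of termination of probabilistic programs. In the opposite direction, noise tends to make invariant measures on compact spaces computable, and a noise of relative size $\delta$ is expected to leave about $\log(1/\delta)$ bits of usable memory \cite{BGR}.

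Two difficulties have to be overcome. At distance $h$ from the origin the relative noise is $h^{-1/2}$, so only computations in space $O(\log h)$ are reliable. Also, the process visits every cell, including those that encode no meaningful computation. We therefore carry no data from one computation to the next. The process is repeatedly placed on an unstable periodic orbit, which it leaves after $k\asymp\log h$ turns (compare \cite{Ki}). The turns are counted, a machine is run on $k$ cells, and its answer decides whether $h$ is increased or decreased. All faulty computations are controlled by one Lyapunov function, through an inward drift of order $1/h$ as in Lamperti's problem \cite{La}.

Section 2 collects general estimates. The switching rates are constructed in Section 3, and the resulting process is analyzed far from the origin in Section 4. Section 5 contains the theorems on ergodicity and stability.

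\section{Hybrid systems with polyhedral type switching}

In this section we record the recurrence classification and compare $(X_t)$ with the solutions of an averaged equation.

For $Q\in\cQ$, take a Poisson clock of integer rate $\lambda>\sup_{x,i}|q_{ii}(x)|$, independent of $(B_t)$. At each ring, move the regime from $i$ to $j$ with probability $\delta_{ij}+q_{ij}(X_t)/\lambda$. This defines the strong Markov process with generator \eqref{a-2}; cf.\ \cite[Section 2]{SWW}. We denote its filtration by $(\F_t)$. Positive constants $c,C$ may depend on $Q$ and change from line to line. All estimates are uniform in the initial regime, which is omitted from the notation.

\begin{mylem}\label{lem-1}
Let $Q\in\cQ$.
\begin{itemize}
\item[$\mathrm{(i)}$] The law of $X_1$ is absolutely continuous, and $\p_x(X_1\in\d x',\La_1=j)\geq c\,\e^{-C|x-x'|^2}\d x'$.
\item[$\mathrm{(ii)}$] Either the system is transient and $\sum_n\p_x(|X_n|\leq L)<\infty$ for all $L$, or it is recurrent and the sequence $(X_n)$ a.s.\ visits every ball infinitely often. An ergodic system is recurrent.
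\item[$\mathrm{(iii)}$] If the system is not ergodic, then for every $L$, as $n\to\infty$,
\[\sup_x\sum_{j<n}\p_x(|X_j|\leq L)=o(n),\qquad \sup_x\int_0^n\p_x(|X_t|\leq L)\,\d t=o(n).\]
\end{itemize}
\end{mylem}

\begin{proof}
Fix the ring times in $[0,1]$ and a sequence of regimes. If this sequence is realized, then $X_1-x-B_1$ is a deterministic vector of norm at most $2$. This gives absolute continuity. The event of exactly one ring gives the lower bound, since all transition probabilities at a ring are bounded below.

Hence the chain $(X_n,\La_n)$ is irreducible and aperiodic, and bounded sets are small. By \cite[Chapters 8 and 9]{MT}, either bounded sets are uniformly transient, or the chain is Harris recurrent outside a null set. Absolute continuity removes the null set. After any visit to a given ball, $X_t$ stays in a fixed larger ball for a unit of time with probability at least $1/2$. So in the first case $|X_t|\to\infty$ a.s., and (ii) follows.

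If the chain has an invariant probability measure, then this measure is unique, hence invariant in continuous time, and the system is ergodic by \cite[Chapter 13]{MT}. Suppose there is none, and split the chain on the small set $\{|x|\leq L\}$. The gaps between regenerations have infinite mean. By the elementary renewal theorem, the expected number of regenerations before time $n$ is $o(n)$, uniformly in the initial value. Each visit to the set produces a regeneration with a fixed positive probability, which gives the first estimate in (iii). The second follows by using a larger ball as above.
\end{proof}

Let $v=(v_1,\ldots,v_4)$ be a rational piecewise constant vector field on a rational polyhedral partition, with $|v_j|\leq1/20$. Put
\begin{equation}\label{b-1}
p_5=\frac15\Big(1-\sum_{j=1}^4v_j\Big),\qquad p_j=p_5+v_j\ \ (j\leq4),\qquad q_{ij}(x)=p_j(x)\ \ (i\neq j).
\end{equation}
Then $\sum_jp_j=1$, $\sum_jp_jb_j=v$ and $0.1\leq p_j\leq0.3$. We call $v$ the averaged drift and set
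\[\Xi_t=X_t-X_0-\int_0^tv(X_s)\,\d s.\]

\begin{mylem}\label{lem-2}
For the rates \eqref{b-1}, all $x\in\R^4$ and $t\geq1$, the following hold.
\begin{itemize}
\item[$\mathrm{(i)}$] $\p_x\big(\sup_{s\leq t}|\Xi_s|>a\sqrt t\big)\leq C\e^{-ca}$ for all $a>0$.
\item[$\mathrm{(ii)}$] For every $L$ there is $p(L)>0$, independent of $x$ and $t$, such that $\p_x(\langle w,\Xi_t\rangle\geq L\sqrt t)\geq p(L)$ for all unit vectors $w$.
\item[$\mathrm{(iii)}$] If $V\in C^2(\R^4)$ and $\widetilde V(x,i)=V(x+b_i)$, then
\[\big|\mathscr A\widetilde V(x,i)-\langle v(x),\nabla V(x)\rangle\big|\leq10\sup_{|x'-x|\leq2}\|\nabla^2V(x')\|.\]
\end{itemize}
\end{mylem}

\begin{proof}
The process $M_t=b_{\La_t}-b_{\La_0}-\int_0^t(v(X_s)-b_{\La_s})\d s$ is a martingale whose jumps are bounded by $3$ and occur at rate at most $1$. We have $\Xi_t=B_t+M_t+b_{\La_0}-b_{\La_t}$. For $|\alpha|\leq1$, the process $\exp(\alpha\langle w,B_s+M_s\rangle-C\alpha^2s)$ is a supermartingale. The maximal inequality with $\alpha=t^{-1/2}$ gives (i).

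For (ii), let $\widetilde\p$ have density $\exp(a\langle w,B_t\rangle/\sqrt t-a^2/2)$. The process $M$ remains a martingale with the same bounds. So under $\widetilde\p$ the second moment of $\langle w,\Xi_t\rangle-a\sqrt t$ is at most $Ct$, with $C$ independent of $a$. For $a=L+\sqrt{2C}$ the event in (ii) has $\widetilde\p$-probability at least $1/2$. By the Cauchy--Schwarz inequality its $\p_x$-probability is at least $\e^{-a^2}/4$.

Assertion (iii) follows from Taylor's formula at $x$, since $|b_i|\leq2$ and $b_i+\sum_jp_j(b_j-b_i)=v$.
\end{proof}

A continuous path $x(\cdot)$ on $[0,T]$ is an \emph{$\eta$-solution} if $|x(t)-x(0)-\int_0^tv(x(s))\d s|\leq\eta$ for all $t$. Fix $c_0,W>0$. A piecewise linear path $\gamma$ is a \emph{crossing with clearance $\rho$} if there are a linear form $\ell$ of norm one and vectors $w^\pm$, with $|w^\pm|\leq1$ and $\ell(w^\pm)\geq c_0$, such that:
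\begin{itemize}
\item $\dot\gamma=w^\pm$ when $\pm\ell(\gamma)>0$;
\item at each point $x$ within distance $\rho$ of $\gamma$ we have $\ell(v(x))\geq c_0$, and $v(x)=w^\pm$ if $\pm\ell(x)>W$.
\end{itemize}
If $\gamma$ starts in $\{\ell\geq0\}$, the requirements involving $w^-$ are omitted.

\begin{mylem}\label{lem-3}
There is $C=C(c_0)$ with the following property. Let $\gamma$ be a concatenation of at most ten crossings with clearance $\rho$, and let $x(\cdot)$ be an $\eta$-solution on the same interval with $|x(0)-\gamma(0)|\leq a$. If $C(a+\eta+W)<\rho$, then $\sup_t|x(t)-\gamma(t)|\leq C(a+\eta+W)$.
\end{mylem}

\begin{proof}
On subintervals, $x(\cdot)$ is a $2\eta$-solution, so it suffices to treat one crossing. We argue up to the first time at which $|x-\gamma|=\rho$. Let $s$ be the first time at which $\ell(x)\geq-W$ or $\ell(\gamma)\geq-W$. Before $s$ both velocities equal $w^-$, so $|x-\gamma|\leq a+\eta$. At time $s$, both $\ell(x)$ and $\ell(\gamma)$ are therefore at least $-W-a-\eta$. Since $\ell(x(t))\geq\ell(x(s))+c_0(t-s)-2\eta$, both exceed $W$ after time $s+(2W+a+3\eta)/c_0$. From then on both velocities equal $w^+$. Thus
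\[|x-\gamma|\leq a+\eta+2(2W+a+3\eta)/c_0,\]
and the distance $\rho$ is never reached.
\end{proof}

\section{Construction of the switching rates}

Fix a program computing a sequence $(s_n)_{n\geq1}$ in $\{0,1\}$. In this section we compute from it an averaged drift $v$, and hence rates \eqref{b-1}.

\subsection{Coding by affine maps}

We write down a Turing machine with cells $1,2,\ldots$, alphabet $\Sigma_0$ and blank symbol $\bl$, whose state contains a flag in $\{0,1\}$. Started on the blank tape, it runs forever in stages. In stage $n$ it computes $s_n$ and sets the flag to $s_n$. Let $k_n$ be the number of cells visited by then. The machine next visits at least $2^{2^{k_n}}$ cells, and then begins stage $n+1$. We arrange that the head moves at every step and never leaves the tape, that the flag changes only in left moves, and that no instruction leads to the initial state $q_0$.

Let $\omega(k)$ be the flag at the moment when cell $k+1$ is first entered. Then
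\begin{equation}\label{c-1}
\omega(k)=s_n\quad\text{for }k_n\leq k<k_{n+1},\qquad k_{n+1}\geq2^{2^{k_n}}.
\end{equation}

We store the tape in two stacks, written as words with the top letter first and with a bottom marker $\#$. The second stack begins with the scanned cell. A rule $(q;\mathbf a,\mathbf b)\to(q';\mathbf a',\mathbf b')$ changes the state from $q$ to $q'$ and replaces the prefixes $\mathbf a,\mathbf b$ of the stacks by $\mathbf a',\mathbf b'$. Right moves, left moves and the end of the available tape are described by the \emph{basic rules}
\[(q;\alpha,\sigma)\to(q';\sigma'\alpha,\emptyset),\qquad(q;\alpha,\sigma)\to(q';\emptyset,\alpha\sigma'),\qquad(q;\alpha,\#)\to(\mathrm{out}_s;\alpha,\#).\]
Here $\sigma,\sigma'\in\Sigma_0$ and $\alpha\in\Sigma_0\cup\{\#\}$, with $\alpha\neq\#$ in left moves, and $s$ is the flag of $q$. From $(q_0;\#,\bl^k\#)$ these rules lead to the state $\mathrm{out}_{\omega(k)}$.

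To obtain injective maps we record the history, following Bennett's idea \cite{Be}. We place it below the marker, where it is never read. Each basic rule $\varrho:(q;\alpha,\sigma)\to(q';\mathbf a,\mathbf b)$ is replaced by the following rules, where $c_\varrho,d_{q'}$ are new states, $*$ and $\varrho$ are new letters, and $\zeta$ ranges over $\Sigma_0$:
\begin{equation}\label{c-2}
\begin{gathered}
(q;\alpha,\sigma)\to(c_\varrho;\mathbf a,*\mathbf b),\qquad(c_\varrho;\zeta,\emptyset)\to(c_\varrho;\emptyset,\zeta),\qquad(c_\varrho;\#,\emptyset)\to(d_{q'};\#\varrho,\emptyset),\\
(d_{q'};\emptyset,\zeta)\to(d_{q'};\zeta,\emptyset),\qquad(d_{q'};\emptyset,*)\to(q';\emptyset,\emptyset).
\end{gathered}
\end{equation}
The rules of the second line are included once for each $q'$.

Identify the enlarged alphabet $\Sigma$ with $\{1,\ldots,|\Sigma|\}$, and put
\[\beta=2|\Sigma|+1,\qquad K=\beta^{10},\qquad\psi_\sigma(t)=\frac{2\sigma-1+t}\beta,\qquad\psi_{\sigma_1\cdots\sigma_j}=\psi_{\sigma_1}\circ\cdots\circ\psi_{\sigma_j},\]
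with $\psi_\emptyset$ the identity. Give the states distinct integer labels $n_q\geq2$, with label $2$ for $\mathrm{out}_0$ and $100$ for $\mathrm{out}_1$. Set $O_0=(2,3)^2$ and $O_1=(100,101)^2$. A rule $(q;\mathbf a,\mathbf b)\to(q';\mathbf a',\mathbf b')$ of \eqref{c-2} defines an affine bijection between open rectangles:
\[\big(n_q+\psi_{\mathbf a}(t),\,n_q+\psi_{\mathbf b}(t')\big)\longmapsto\big(n_{q'}+\psi_{\mathbf a'}(t),\,n_{q'}+\psi_{\mathbf b'}(t')\big),\qquad t,t'\in(0,1).\]

We add three maps that will produce the input $\bl^k\#$. Let $n_*=-\psi_\#(1/2)$, $J_c=n_*+(0,1)$ and $J_*=n_*+\psi_\#((0,1))$, so that $0\in J_*$. The \emph{clock map} is
\[(-1+t,\,n_*+t')\longmapsto(-1+Kt,\,n_*+\psi_\bl(t')),\qquad|t|<1/K,\quad0<t'<1.\]
The two \emph{release maps} are the coordinatewise increasing affine bijections
\begin{align*}
(-3,-1-1/K)\times J_c&\longrightarrow(n_{q_0},n_{q_0})+\psi_\#((\tfrac14,\tfrac12))\times(0,1),\\
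(-1+1/K,1)\times J_c&\longrightarrow(n_{q_0},n_{q_0})+\psi_\#((\tfrac12,\tfrac34))\times(0,1).
\end{align*}
List all these maps, including those from \eqref{c-2}, as
\[F_l=f_l\times g_l:\ I_l\times J_l\longrightarrow I'_l\times J'_l,\qquad1\leq l\leq E.\]
We call their domains \emph{sources} and their images \emph{targets}.

\begin{mylem}\label{lem-4}
\begin{itemize}
\item[$\mathrm{(i)}$] The sources are pairwise disjoint, and so are the targets. Any two intervals $I_l$ are equal or disjoint, and none meets $(2,3)$ or $(100,101)$. Any two intervals $J'_l$ are equal or disjoint, and none meets $J_*$.
\item[$\mathrm{(ii)}$] For large $k$ and $t\in[\frac14,\frac34]$, the orbit of $P_{k,t}=(n_{q_0}+\psi_\#(t),\,n_{q_0}+\psi_{\bl^k\#}(1/2))$ reaches $O_{\omega(k)}$ in at most $\beta^k$ steps. Each point of the orbit is at distance at least $\beta^{-2}$ from the boundary of the source, or final square, containing it. Every composition of consecutive maps along the orbit has Lipschitz constant at most $\beta^{k+1}$.
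\end{itemize}
\end{mylem}

\begin{proof}
The intervals $\psi_{\mathbf a}((0,1))$ and $\psi_{\mathbf a'}((0,1))$ are disjoint unless one word is a prefix of the other. The rules leaving a given state read prefixes of the same lengths, and no two read the same pair. The rules entering $c_\varrho$ write different first letters on the second stack. Those entering $d_{q'}$ write nothing on the second stack, and write distinct words $\#\varrho$ or $\zeta$ on the first. Every other state is entered by at most one rule, and $q_0$ by none. Together with the definitions of the three added maps, this gives (i).

The orbit in (ii) encodes the run from $(q_0;\#,\bl^k\#)$. The machine never repeats a configuration, so it makes at most $Ck|\Sigma_0|^k$ basic steps. Each takes at most $2k+5$ rules, and $|\Sigma_0|<\beta/2$. The distance bound holds because $\psi_\sigma([0,1])\subset[1/\beta,1-1/\beta]$ and each rule reads at most one letter from each stack. Finally, a composition multiplies a coordinate by $\beta$ raised to the net decrease in the length of that stack. At most $k+1$ letters lie above a marker, and the part below it never shrinks.
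\end{proof}

\subsection{The averaged drift}

Write $x=(y_1,y_2,z,h)$ and call $h$ the \emph{height} of $x$. Put $m=\max\{|y_1|,|y_2|\}$ and $r=\max\{m,|z|\}$. Choose an integer $D\geq102$ such that all sources and targets lie in $(-D,D)^2$, and set
\[R=20DE,\qquad\Gamma=R/10,\qquad\cB=\{r\leq Rh\},\qquad\cN=\{r<3Rh\}.\]
We first define a vector field $u_0$ that is invariant under dilations.

The \emph{lower strip} over an open interval $I$ is $\{x\in\cB;\,h>0,\,z<0,\,y_1/h\in I\}$. The \emph{upper strip} over $J$ is $\{x\in\cB;\,h>0,\,z\geq0,\,y_2/h\in J\}$. Let $\varphi(t)=t_0-\lambda(t-t_0)$ with $\lambda>0$, and let $\varsigma=\pm1$. A lower strip \emph{carries} $(\varphi,\varsigma)$ if on it
\[u_0=(0,\varsigma,-1,0)\ \text{ where }\varsigma(y_2-t_0h)<0,\qquad u_0=(0,\varsigma,1/\lambda,0)\ \text{ elsewhere}.\]
A trajectory that leaves the plane $z=0$ with $y_2/h=t$ and $\varsigma(\varphi(t)-t)>0$ descends, turns at $y_2=t_0h$, and returns to the plane with $y_2/h=\varphi(t)$. In the same way, an upper strip carries $(\varphi,\varsigma)$ if $u_0=(\varsigma,0,1,0)$ where $\varsigma(y_1-t_0h)<0$, and $u_0=(\varsigma,0,-1/\lambda,0)$ elsewhere. It applies $\varphi$ to $y_1/h$.

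Number the distinct intervals among the $I_l$ by $1,2,\ldots$, and let $\mu_l$ be $4D$ times the number of $I_l$. Define $\nu_l$ in the same way from the intervals $J'_l$. For each $l$ we use four strips:
\begin{center}
\begin{tabular}{lllc}
strip&over&$\varphi(t)$&$\varsigma$\\ \hline
lower&$I_l$&$\mu_l-t$&$+1$\\
upper&$\mu_l-J_l$&$\nu_l-f_l(t)$&$+1$\\
lower&$\nu_l-I'_l$&$g_l(\mu_l-t)$&$-1$\\
upper&$J'_l$&$\nu_l-t$&$-1$
\end{tabular}
\end{center}
In turn, they move a point $(t,t')=(y_1,y_2)/h$ of the $l$th source to
\[(t,\mu_l-t'),\quad(\nu_l-f_l(t),\mu_l-t'),\quad(\nu_l-f_l(t),g_l(t')),\quad F_l(t,t'),\]
and the trajectory stays in $\{r\leq Rh/2\}$. We add the \emph{inlet}, which is the upper strip over $J_*$ with $u_0=(-1,0,-R,0)$. We also add two \emph{outlets}, the lower strips over $(2,3)$ and $(100,101)$ with $u_0=(0,1,-R,0)$. By Lemma \ref{lem-4}(i), any two of all these strips are either disjoint, or equal and equipped with the same field.

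Outside $\cB$ we use the \emph{funnel} $U=\{z>Rh,\ z>\Gamma m\}$, on which
\begin{equation}\label{c-3}
u_0=\begin{cases}(-\sgn y_1,-\sgn y_2,\,1,\,1)&\text{on }U_1=U\cap\{z>4Rh\},\\(-\sgn y_1,-\sgn y_2,\,-1,\,-\frac1{8R})&\text{on }U_2=U\setminus U_1.\end{cases}
\end{equation}
At all remaining points, $u_0=(0,0,1,-1)$. Finally, put
\[\veps=\Big(20\sup_x|u_0(x)|_\infty\Big)^{-1},\qquad W=10^4R^2\veps^{-2}.\]
Let $u$ be obtained from $u_0$ by changing the last component to $-1$ at those points of the strips where $|z|\leq W$. We take $v=\veps u$ and define $Q$ by \eqref{b-1}. Then $Q\in\cQ$, and all its data have been computed from the program. The constants in the estimates below need not be computable.

We now describe the trajectories that the process will follow. Put $\Pi(x)=(y_1,y_2+z)/h$. Suppose that $h$ is large, $|z+h|\leq h/2$, and $\Pi(x)$ lies in the $l$th source. Then $x$ lies on the descending part of the first strip. Suppose that $F_l(\Pi(x))$ lies in a source or in $O_0\cup O_1$. The \emph{round} from $x$ is the solution of $\dot\gamma=\veps u_0(\gamma)$ that passes through the four strips and is stopped as follows.
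\begin{itemize}
\item If $F_l(\Pi(x))$ lies in a source, it is stopped on next reaching $z=-h$. Its endpoint $x'$ has the same height as $x$, and $\Pi(x')=F_l(\Pi(x))$.
\item Otherwise it descends an outlet, leaves $\cB$ through $z=-Rh$, and is stopped on the plane $z=-4Rh$.
\end{itemize}
A round lasts between $20h$ and $Ch$. It meets at most nine discontinuity planes, each transversally and with the field pointing the same way on both sides. Cut it at the midpoints between them. If $\Pi(x)$ and $F_l(\Pi(x))$ are at distance at least $d$ from the boundaries of their rectangles, then the round stays at distance at least $cdh$ from the side walls of its strips. Hence
\begin{equation}\label{c-4}
\text{the round is a concatenation of at most nine crossings with clearance }cdh.
\end{equation}
Here $c$ and $c_0$ depend only on $Q$. The change from $u_0$ to $u$ occurs only in crossings with $\ell=\pm z$, where the definition allows for it.

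\section{Behavior of the hybrid system far from the origin}

In this section we show that the process leaves $\cN$, is brought back by the funnel, and then changes its height as the machine prescribes. For an initial point $x$, let
\[\tau=\inf\{t\geq0;\ X_t\notin\cN\ \text{ or }\ |X_t|\leq|x|/(10R)\}.\]
The first lemma requires no information on what is being computed.

\begin{mylem}\label{lem-5}
For large $|x|$, we have $\E_x|X_\tau|^4\leq C|x|^4$ and $\E_x\tau\leq C|x|^2$.
\end{mylem}

\begin{proof}
We may assume $x\in\cN$. On $\cN$ the height is comparable to the norm. Put $\tilde y_j=y_j-2Dh$, so that $|\tilde y_j|\leq4Rh$ on $\cN$. On every lower strip, $|\tilde y_1|\geq h$ and the first two components of $u$ are $(0,-\sgn\tilde y_1)$. On every upper strip, $|\tilde y_2|\geq h$ and they are $(\sgn\tilde y_2,0)$.

Take $\chi\in C^2(\R)$ with $\chi(t)=\sgn t$ for $|t|\geq1$, $|\chi'|\leq2$ and $|\chi''|\leq3$. Set
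\[V(x)=h^4-\kappa\,h\,\tilde y_1\tilde y_2\,\chi(2z/W),\qquad\kappa=150/\veps.\]
We apply Lemma \ref{lem-2}(iii) at points of $\cN$ with large $h$. There are three cases.

On a strip with $|z|>W$, we have $\langle v,\nabla V\rangle\leq-150h^2$, while $\|\nabla^2V\|\leq13h^2$ within distance $2$. Off the strips with $|z|>W$, the last component of $u$ is at most $-1/(8R)$, because $\cN$ does not meet $U_1$. So $\mathscr A\widetilde V\leq-\veps h^3/(2R)+O(h^2)$ there. If $|z|\leq W$, the last component of $u$ is $-1$, and
\[|\partial_zV|\leq64\kappa R^2h^3/W\leq\veps h^3,\qquad|\partial_z^2V|\leq3\veps h^3/W.\]
Apart from the term $4h^3$ in $\partial_hV$, all other derivatives of first or second order are $O(h^2)$. Thus $\mathscr A\widetilde V\leq-2\veps h^3+O(h^2)$ in this case.

Hence $\mathscr A\widetilde V\leq-h^2$ and $h^4/2\leq\widetilde V\leq2h^4$ at all points of $\cN$ of large height. Dynkin's formula, localization and Fatou's lemma give $\E_x|X_\tau|^4+|x|^2\,\E_x\tau\leq C|x|^4$.
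\end{proof}

The funnel returns the process to the set
\[G=\{x;\ h\geq1,\ z=Rh,\ m\leq h^{3/5}\}.\]
We prove this by a fluid limit argument in the manner of \cite{Dai}.

\begin{mylem}\label{lem-6}
There is $C_1$ such that the following holds for all $x\notin\cN$ with $L=|x|$ large. Every $L^{0.55}$-solution on $[0,C_1L]$ starting from $x$ hits $\cB$. It first does so at a point of $G$, and until then its norm lies in $[L/C_1,C_1L]$. If $z\leq0$ and $z+h\leq0$ at $x$, then the hitting point has height
\begin{equation}\label{d-1}
\frac47\cdot\frac{2\Gamma m-(z+h)}{4R-1}+o(L),
\end{equation}
uniformly as $L\to\infty$.
\end{mylem}

\begin{proof}
Consider a Lipschitz path $\gamma$ with $|\gamma(0)|=1$ and $\gamma(0)\notin\cN$. Suppose that $\dot\gamma(t)$ lies a.e.\ in the convex hull of the values taken by $u_0$ arbitrarily near $\gamma(t)$. We determine $\gamma$ until it enters $\cB$.

Until it meets $\overline U$, the path has velocity $(0,0,1,-1)$. Both $r-Rh$ and $r-3Rh$ increase, so it stays outside $\cN$ and away from $\cB$. It meets $\overline U$ at time $(\Gamma m-z)^+$, at a point with $z=r\geq3Rh$.

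Near each point of $\partial U\setminus\cB$, the function $z-\Gamma m$ increases along $\gamma$ at rate at least $1$. Indeed, if $z>0$ there and $|y_j|=m$, then $y_j\neq0$, and the derivative of $z-\Gamma|y_j|$ along a nearby value of $u_0$ is $1$, $\Gamma+1$ or $\Gamma-1$. If $z=0$, then $h<0$, so $\dot z=1$ nearby and $m$ does not increase. Thus $\gamma$ enters $U$ at once, and can leave it only through $z=Rh$.

In $U$, each $|y_j|$ decreases at unit speed until it vanishes, and then remains zero. The pair $(z,h)$ follows \eqref{c-3}, and $z-4Rh$ decreases strictly. The path begins its passage through $U_2$ at a point with $z\geq3Rh$ and $m\leq z/\Gamma$. This passage takes time $\frac87(z-Rh)\geq z/2>m$. So $m=0$ strictly before $\gamma$ hits $\cB$, which it does on the ray through $(0,0,R,1)$. Near this ray $z-Rh$ decreases both in $U_2$ and in the inlet, so $\gamma$ enters the interior of $\cB$.

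The durations of the three phases are bounded uniformly in $\gamma(0)$. The norm is bounded below: $r-Rh\geq c$ in the first phase, while $z-h$ is constant in $U_1$ and $8Rh-z$ is constant in $U_2$, and each is comparable to the norm there. If initially $z\leq0$ and $z+h\leq0$, then $\gamma$ enters $U_1$ with $z-h$ equal to the initial value of $2\Gamma m-(z+h)$. The two conserved quantities then give the main term of \eqref{d-1}.

Now take any sequence of $L^{0.55}$-solutions with $L\to\infty$. The rescaled paths $x(Lt/\veps)/L$ have a uniformly convergent subsequence. Outside $\cB$, and near the above ray, we have $u=u_0$ at large scales, so the limit is a path $\gamma$ as just described. With $C_1$ large, this proves all assertions except the bound $m\leq h^{3/5}$ at the hitting point.

For this bound, note that the solution spends a final time interval of length $cL$ in $U$, and begins it with $m=o(L)$. In this interval the drift of $y_j$ is $-\veps\,\sgn y_j$. So $y_j$ vanishes at some time of the interval, and after its last zero $|y_j|\leq2L^{0.55}$. The final height is at least $cL$, so the hitting point lies in $G$.
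\end{proof}

We say that a height $h$ has \emph{type} $s\in\{0,1\}$ if $\omega(k)=s$ for all $k$ with $\lfloor\frac1{10}\log_Kh\rfloor\leq k\leq\log_Kh$.

\begin{mylem}\label{lem-7}
Let $x\in G$ have large height $h$ of type $s$. With probability at least $1-h^{-c}$, we have $|X_t|\geq h/4$ for $t\leq\tau$, and $X_\tau$ is a point of $\partial\cN$ whose coordinates satisfy
\[z'<0,\qquad z'+h'=(1-R)h+o(h),\qquad m'=\bar mh+o(h).\]
Here $\bar m\in[3,4]$ if $s=0$, and $\bar m\in[101,102]$ if $s=1$.
\end{mylem}

\begin{proof}
The trajectory of $\veps u_0$ from $(0,0,R,1)h$ descends the inlet to $(-1,0,0,1)h$ and continues to $(-1,1,-1,1)h$. It consists of two crossings with clearance $ch$. Let $t_{-1}=0$, and let $t_0$ be its duration. For $j\geq0$, let $t_{j+1}-t_j$ be the duration of the round from $X_{t_j}$, which is $\F_{t_j}$-measurable. We shall see inductively that these rounds are defined. Put
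\[\eta=\sqrt h\log^2h,\qquad\eta_j=W+\sup_{t_j\leq t\leq t_{j+1}}|\Xi_t-\Xi_{t_j}|.\]
We stop and declare a failure as soon as some $\eta_j$ exceeds $\eta$. Fewer than $h$ rounds will be used, all at heights $h+o(h)$. By Lemma \ref{lem-2}(i), a failure therefore has probability at most $1/h$. Let $\Omega_j$ be the event that none has occurred by time $t_j$.

Let $h_j$ be the height of $X_{t_j}$, and let $A_j$ be the sum of its first and last coordinates. By Lemma \ref{lem-3}, on $\Omega_0$,
\[|A_0|+|h_0-h|\leq Ch^{3/5},\qquad\Pi(X_{t_0})=(-1,0)+O(h^{-2/5}).\]
The clock map applies while $|A_j|<h_j/K$. If the corresponding round has clearance much larger than $\eta$, then Lemma \ref{lem-3} gives, on $\Omega_{j+1}$,
\begin{equation}\label{d-2}
|A_{j+1}-KA_j|+|h_{j+1}-h_j|\leq C\eta_j.
\end{equation}
Since $\psi_\bl$ is a contraction, the second coordinate of $\Pi(X_{t_j})$ is then $n_*+\psi_{\bl^j\#}(1/2)+O(h^{-2/5})$, which is well inside $J_c$. Let $n_0=\lfloor\frac1{10}\log_Kh\rfloor$. By induction, $|A_j|\leq Ch^{7/10}$ on $\Omega_j$ for $j\leq n_0$, and these rounds have clearance $ch$ by \eqref{c-4}.

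\smallskip\noindent\textbf{Step 1.} We claim that for every $\F_{t_0}$-measurable $a$,
\begin{equation}\label{d-3}
\p_x\big(\Omega_{n_0},\ |A_{n_0}-a|\leq\sqrt h\log^4h\big)\leq Ch^{-c}\log^4h.
\end{equation}
Put $Y_j=(A_j-K^{j-n_0}a)/\sqrt h$. By \eqref{d-2} and Lemma \ref{lem-2}(i), there is $C_2$ such that, on $\Omega_j$ and for $j<n_0$,
\[\p_x\big(\Omega_{j+1},\ |Y_{j+1}-KY_j|>t\,\big|\,\F_{t_j}\big)\leq C_2/t,\qquad t>0.\]
Let $L=4C_2$ and $\phi(y)=\min\{1,L/|y|\}$. If $|Y_j|>L$, then $K\geq5$ gives
\[\E_x\big[\phi(Y_{j+1})\mathbf1_{\Omega_{j+1}}\big|\F_{t_j}\big]\leq\frac L{4|Y_j|}+\frac{C_2}{|Y_j|}=\frac12\phi(Y_j).\]

Suppose instead that $|Y_j|\leq L$, and consider the stopping time $t'=t_{j+1}-h\geq t_j$. On $\Omega_{j+1}$, the process spends $[t',t_{j+1}]$ in a lower strip with $z<-W$, where the first and last components of $v$ vanish. Hence on this event
\[Y_{j+1}=Y'+\big\langle(1,0,0,1),\,\Xi_{t_{j+1}}-\Xi_{t'}\big\rangle/\sqrt h\]
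for an $\F_{t'}$-measurable $Y'$. By Lemma \ref{lem-2}(ii), with conditional probability at least $p=p(2L)$ the second term has the sign of $Y'$ and modulus at least $2L$. So the conditional expectation above is at most $1-p/2$, while $\phi(Y_j)=1$.

The two cases give $\E_x[\phi(Y_{n_0})\mathbf1_{\Omega_{n_0}}]\leq(1-p/2)^{n_0}\leq Ch^{-c}$. Markov's inequality yields \eqref{d-3}.

\smallskip\noindent\textbf{Step 2.} We discard the events in \eqref{d-3} for $a=0$ and for $a=\pm K^{-l}h_0$, $0\leq l\leq\log_Kh$. Together with the failures, they have probability at most $h^{-c}$ for a smaller $c$. For $j\geq n_0$, as long as only the clock map has been used, \eqref{d-2} gives
\[A_j=K^{j-n_0}\big(A_{n_0}+O(\eta)\big),\qquad h_j=h_0+O(j\eta).\]
Consequently, for $j-n_0\leq\frac12\log_Kh+1$,
\[|A_j|\geq K^{j-n_0}\sqrt h,\qquad\big||A_j|-K^{-l}h_j\big|\geq\tfrac12\sqrt h\log^4h\quad(l=1,2).\]
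By the second bound and \eqref{c-4}, the next round is defined and has clearance $c\sqrt h\log^4h$. This is much larger than $\eta$, so the induction continues. By the first bound, there is a first index $k$ with $|A_k|>h_k/K$, and $n_0\leq k\leq\log_Kh$. Since $|A_k|\leq h+o(h)$, the round from $X_{t_k}$ performs a release map. Thus
\[\Pi(X_{t_{k+1}})=P_{k,t}+O(h^{-2/5})\quad\text{for some }t\in[\tfrac14,\tfrac34].\]

\smallskip\noindent\textbf{Step 3.} We compare the following rounds with the orbit of $P_{k,t}$. Note that $\beta^k\leq h^{1/10}$. Each round adds an error $O(\eta/h)$ to $\Pi$ and an error $O(\eta)$ to the height. By Lemma \ref{lem-4}(ii), the accumulated error in $\Pi$ is at most
\[C\beta^k\beta^{k+1}h^{-2/5}\leq Ch^{-1/5},\]
and the height changes by $O(\beta^k\eta)=o(h)$. By induction, all these rounds use the correct maps and have clearance $ch$.

The last round lands in $O_{\omega(k)}=O_s$. In the outlet, $y_2$ increases by $h+o(h)$ and $z$ falls to $-Rh+o(h)$. After that, $m$ and the sum of the last two coordinates are constant along the round. It crosses $\partial\cN$ transversally at height $\frac{R-1}{3R-1}h+o(h)>0.3h$. Since $|x|/(10R)\leq h/5$, Lemma \ref{lem-3} gives the assertion.
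\end{proof}

We combine the three lemmas into one \emph{cycle}, which ends at a stopping time $\theta$. If $|X_\tau|\leq|x|/(10R)$, put $\theta=\tau$. Otherwise, let $\theta$ be the minimum of $\tau+C_1|X_\tau|$ and the first hitting time of $\cB$ after $\tau$. For a constant $A\geq1$ define
\[\Phi(x)=h^2\ \text{ for }x\in G,\qquad\Phi(x)=A|x|^2\ \text{ for }x\notin G.\]
This function is comparable to $|x|^2$.

\begin{mylem}\label{lem-8}
For a suitable $A$ and all large $|x|$, the following hold.
\begin{itemize}
\item[$\mathrm{(i)}$] $\E_x\theta\leq C|x|^2$.
\item[$\mathrm{(ii)}$] If $x\in G$ has height $h$ of type $1$, then with probability at least $1-h^{-c}$ the point $X_\theta$ lies in $G$ and has height at least $2h$, and $|X_t|\geq ch$ for $t\leq\theta$.
\item[$\mathrm{(iii)}$] If $x\notin G$, or if $x\in G$ has height of type $0$, then $\E_x\Phi(X_\theta)\leq\Phi(x)/2$.
\end{itemize}
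\end{mylem}

\begin{proof}
Lemmas \ref{lem-5} and \ref{lem-2}(i) give (i) and $\E_x|X_\theta|^4\leq C|x|^4$. By Lemmas \ref{lem-6} and \ref{lem-2}(i), outside an event of probability $|x|^{-1}$ we have $X_\theta\in G$ or $|X_\theta|\leq|x|/(10R)$. For $x\notin G$, the Cauchy--Schwarz inequality therefore gives
\[\E_x\Phi(X_\theta)\leq\big(C+A/100+o(1)\big)|x|^2,\]
with $C$ independent of $A$. This is at most $\Phi(x)/2$ if $A$ is large.

Let $x\in G$ have height of type $s$. By Lemma \ref{lem-7} and \eqref{d-1}, with probability at least $1-h^{-c}$ we have $X_\theta\in G$, and the height is multiplied by
\[\frac47\cdot\frac{R\bar m/5+R-1}{4R-1}+o(1).\]
For $s=1$ this exceeds $2$, and the lower bounds on the norm in Lemmas \ref{lem-6} and \ref{lem-7} complete the proof of (ii). For $s=0$ it is less than $1/2$. The exceptional event contributes $o(h^2)$ to $\E_x\Phi(X_\theta)$ by the fourth moment bound, which proves (iii).
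\end{proof}

\section{Ergodicity and stability of hybrid systems with polyhedral type switching}

We now determine the long time behavior of the system built in Section 3 and draw the consequences for decidability.

\subsection{Ergodicity and transience}

\begin{mythm}\label{thm-1}
There is an algorithm which, given a program computing a sequence $(s_n)_{n\geq1}$ in $\{0,1\}$, produces $Q\in\cQ$ with off-diagonal entries in $[0.1,0.3]$ such that the hybrid system \eqref{a-1}, \eqref{a-2} is
\begin{itemize}
\item[$(1)$] ergodic, if $s_n=0$ for all large $n$;
\item[$(2)$] transient, if $s_n=1$ for all large $n$;
\item[$(3)$] null recurrent, if both values occur infinitely often.
\end{itemize}
\end{mythm}

\begin{proof}
Take $Q$ from Section 3.

\smallskip\noindent\textbf{Case 1.} By \eqref{c-1}, all large heights have type $0$. So Lemma \ref{lem-8}(i) and (iii) hold outside some ball $\{|x|\leq r_0\}$. Run successive cycles until one ends in this ball. The expected total time is at most $C\sum_{j\geq0}2^{-j}\Phi(x)\leq C|x|^2$.

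Start at the origin, put $\sigma_0=0$, and let $\sigma_{j+1}$ be the first time after $\sigma_j+1$ with $|X_t|\leq r_0$. Then $\E\sigma_j\leq C_3j$ for some $C_3$, and so $\p(\sigma_j\leq2C_3j)\geq1/2$. With conditional probability at least $1/2$, each of these times is followed by a unit of time in a fixed larger ball. The expected time spent in that ball before $2C_3j+1$ is thus at least $j/4$. By Lemma \ref{lem-1}(iii), the system is ergodic.

\smallskip\noindent\textbf{Case 2.} All large heights have type $1$. Start in $G$ at a large height $h$. With probability at least $1-\sum_{j\geq0}(2^jh)^{-c}>0$, the event in Lemma \ref{lem-8}(ii) occurs in every cycle. Then $|X_t|\geq c2^jh$ during the $j$th cycle. The cycles exhaust $[0,\infty)$ because the path is continuous. So $|X_t|\to\infty$ with positive probability, and Lemma \ref{lem-1}(ii) gives transience.

\smallskip\noindent\textbf{Case 3.} Put $L=K^{20k_n}$ and $L'=\exp(L^3)$. By \eqref{c-1}, for large $n$ all heights in $[\sqrt L,L']$ have type $s_n$.

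First let $n$ be large with $s_n=0$. Then Lemma \ref{lem-8}(iii) applies whenever $L<|x|<L'$. From a point with $|x|\leq L$, perform the following trial. Run the process for a unit of time, and then run cycles as long as the current point satisfies $L<|X|<L'$. The trial ends in finite time, as in Case 1. By Lemma \ref{lem-1}(i), the first unit of time ends in the unit ball with probability at least $c\,\e^{-CL^2}$. Since $\Phi$ is a supermartingale along the cycles, the trial ends in $\{|x|\geq L'\}$ with probability at most $CL^2/L'^2$.

Repeat the trials. The probability that one of them ends in $\{|x|\geq L'\}$ before the unit ball has been reached in this way is at most
\[CL^2\exp(CL^2-2L^3).\]
This tends to $0$ as $n\to\infty$. Hence from every point the unit ball is a.s.\ visited at some time $t\geq1$, and the system is recurrent.

Now let $n$ be large with $s_n=1$, and start anywhere in the unit ball. With probability at least $c\,\e^{-CL^2}$, the point $X_1$ is within distance $1$ of $(0,0,0,-L)$, and so lies outside $\cN$. Given this, Lemmas \ref{lem-2}(i), \ref{lem-6} and \ref{lem-8}(ii) show that with probability at least $3/4$ the process enters $G$ at a height comparable to $L$, and then climbs beyond height $L'$ without visiting the unit ball. By Lemma \ref{lem-2}(i), with probability at least $3/4$ it does not reach that height within time $L'/2$.

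So the return time $T$ of $(X_j)_{j\geq0}$ to the unit ball satisfies $\E_xT\geq c\exp(L^3-CL^2)$. Letting $n\to\infty$ gives $\E_xT=\infty$ for all $|x|\leq1$. An invariant probability measure $\pi$ would charge the unit ball by Lemma \ref{lem-1}(i), and would satisfy Kac's inequality $\int_{|x|\leq1}\E_xT\,\d\pi\leq1$. Thus there is none, and the system is null recurrent.
\end{proof}

\begin{myexam}
Given a Turing machine, let $s_n=1$ if it halts within $n$ steps, and $s_n=0$ otherwise. The resulting hybrid system is transient if the machine halts, and ergodic if it does not. Using $1-s_n$ exchanges the two conclusions. So undecidability persists when null recurrence is excluded in advance.
\end{myexam}

Recall that a set of finite objects is in $\Sigma^0_2$ if membership can be written as $\exists a\,\forall n\,P$ with $P$ decidable, and in $\Pi^0_2$ if its complement is in $\Sigma^0_2$. It is complete for its class if every set of the class reduces to it by a computable map.

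\begin{mythm}\label{thm-2}
For the system \eqref{a-1}, \eqref{a-2}, the set of $Q\in\cQ$ giving ergodicity and the set giving transience are both $\Sigma^0_2$-complete. The set giving null recurrence is $\Pi^0_2$-complete. In particular, none of the three sets is recursively enumerable.
\end{mythm}

\begin{proof}
Finiteness of a recursively enumerable set is $\Sigma^0_2$-complete \cite[Chapter IV]{So}. Given an enumeration, let $a_n=1$ if a new element appears at step $n$, and $a_n=0$ otherwise. Apply Theorem \ref{thm-1} to the sequences $(a_n)$, $(1-a_n)$ and $(a_1,0,a_2,0,\ldots)$. The first system is ergodic, and the second transient, exactly when the set is finite. The third is null recurrent exactly when the set is infinite. This proves hardness.

For the upper bounds, start from $(0,1)$ and put $g_n=\E(1-|X_n|)^+$. Decompose according to the number of rings of the Poisson clock and the sequence of regimes, and integrate over the ring times and the positions at those times and at time $n$. The threshold hyperplanes are null sets. So both $g_n$ and $1-g_n$ are countable sums of integrals of explicit nonnegative continuous functions over open rational polyhedra. Lower Riemann sums approximate both from below. Hence $g_n$ is computable, uniformly in $n$ and $Q$.

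By Lemma \ref{lem-1} and $g_0=1$,
\[\text{transient}\iff\exists a\ \forall n:\ \sum_{j<n}g_j\leq a,\qquad\text{ergodic}\iff\exists a\ \forall n:\ \sum_{j<n}g_j\geq\frac na,\]
where $a$ ranges over the positive integers. A non-strict inequality between computable reals needs only one further universal quantifier. Both properties are therefore in $\Sigma^0_2$, and null recurrence is the complement of their union.
\end{proof}

\begin{myrem}
1) Five regimes are needed for constant drifts in $\R^4$. With at most four, some nonzero linear form takes the same value on all the drifts. Applied to $X_t$, it gives a Brownian motion with constant drift, so the system is never ergodic.

2) The proof of Theorem \ref{thm-1} uses the switching only through Lemmas \ref{lem-1} and \ref{lem-2}. These also hold for $\d X_t=v(X_t)\d t+\d B_t$, with $\Xi=B$, $\widetilde V=V$ and Aronson's Gaussian bounds \cite{Ar}. So the same trichotomy is realized by Brownian motions in $\R^4$ with piecewise constant drift.
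\end{myrem}

\subsection{Stability and instability in probability}

We turn to rates that are discontinuous at an equilibrium. Write points of $\R^5$ as $\xi=(\xi',\xi_5)$ with $\xi'\in\R^4$. Consider the linear system with regime $(\La_t,\Theta_t)\in\S\times\{-1,1\}$ given by
\begin{equation}\label{e-1}
\d Z'_t=\big(\Theta_tZ'_t+Z^5_t\,b_{\La_t}\big)\d t+Z^5_t\,\d B_t,\qquad\d Z^5_t=\Theta_tZ^5_t\,\d t.
\end{equation}
Its noise vanishes on the hyperplane $\xi_5=0$. We say that its rates are of \emph{conic type} if they form an irreducible rational $Q$-matrix at each point and depend only on the signs of finitely many rational linear forms.

As in \cite{SWW}, the origin is \emph{stable in probability} if $\p_\xi(\sup_t|Z_t|>\delta)\to0$ as $\xi\to0$, for every $\delta>0$ and every initial regime. It is \emph{asymptotically stable in probability} if, in addition, $\p_\xi(Z_t\to0)\to1$.

\begin{mythm}\label{thm-3}
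No algorithm decides, given rates of conic type for \eqref{e-1}, whether the origin is stable in probability. The same holds for asymptotic stability in probability. Moreover, there is a computable family of such rates for which the Lyapunov exponent $\lim_{t\to\infty}t^{-1}\log|Z_t|$, with $Z_0=(0,0,0,0,1)$, exists and is a.s.\ constant, but no algorithm computes it to within $1/4$ on this family.
\end{mythm}

\begin{proof}
Let $Q\in\cQ$ and let $L$ be a positive integer. Put $g(\xi)=1/2$ if $\xi_5\neq0$ and $|\xi'|_\infty\leq L|\xi_5|$, and $g(\xi)=-1/2$ otherwise. Let the regime jump from $(i,\vartheta)$ to $(j,\vartheta)$ at rate $q_{ij}(\xi'/\xi_5)$, interpreted as $1$ when $\xi_5=0$. Let it jump to $(i,-\vartheta)$ at rate $(1-\vartheta g(\xi))/2$. These rates are of conic type.

Put $S_t=\int_0^t\Theta_s\d s$. If $\xi_5\neq0$, then $Z^5_t=\xi_5\e^{S_t}$, and $X_t=Z'_t/Z^5_t$ together with $\La_t$ is the system \eqref{a-1}, \eqref{a-2}. If $\xi_5=0$, then $Z_t=\e^{S_t}\xi$. In both cases
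\begin{equation}\label{e-2}
|\xi_5|\,\e^{S_t}\leq|Z_t|\leq|\xi|\,\e^{S_t}(1+2t+|B_t|).
\end{equation}
The generator maps the function $\vartheta$ to $g-\vartheta$. Hence $S_t-\int_0^tg(Z_s)\d s$ is the sum of a bounded term and a martingale with bounded jumps and bounded jump rate.

Suppose that $(X_t,\La_t)$ is ergodic with invariant measure $\pi$. By the ergodic theorem and \eqref{e-2}, for $\xi_5\neq0$ the Lyapunov exponent equals $\pi([-L,L]^4\times\S)-1/2$. This tends to $1/2$ as $L\to\infty$. So the origin is unstable in probability for large $L$.

Suppose that $(X_t,\La_t)$ is not ergodic, and let $\delta\in(0,1/4)$. By Lemma \ref{lem-1}(iii), there is $T$ such that $\E_\xi S_T\leq(-1/2+\delta)T$ for every initial value. Since $|S_T|\leq T$, the Markov property and Azuma's inequality give
\[\p_\xi\big(S_{nT}>(-1/2+2\delta)nT\big)\leq\e^{-cn},\]
uniformly in the initial value. As $g\geq-1/2$, it follows that $S_t/t\to-1/2$ a.s. It also follows that $\sup_t\e^{S_t}(1+2t+|B_t|)$ is bounded in probability, uniformly in the initial value. By \eqref{e-2}, for every $L$ the exponent is $-1/2$ and the origin is asymptotically stable in probability.

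Thus $Q$ gives an ergodic system if and only if the origin is unstable for some $L$. This is also equivalent to failure of asymptotic stability for some $L$. Likewise, if the exponents are approximated to within $1/4$, it is equivalent to one of the approximations being positive. Any of the algorithms in the statement would therefore make the set of ergodic $Q\in\cQ$ recursively enumerable, contrary to Theorem \ref{thm-2}.
\end{proof}

\end{document}
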